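# Leave-One-Out Stability Characterizes User Attribution for Observation-Level Row-Withholding Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recipients of a watermarked table can pool their copies and publish only a fitted model or a synthetic table. We determine when such an output can be attributed to one of them, for every statistical task. The table is a Poisson sample of mean size $n$ from an unknown distribution. We consider watermarks that allocate rows to users independently and withhold at most $k\le n/2$ rows from each user on average, so that the distribution is preserved exactly. A task consists of a prior on the distribution and an arbitrary definition of a useful output. Let $\varepsilon_*$ be the least leave-one-out Hellinger instability with which the task can be solved, an average-case form of differential privacy. When the false accusation rate $\alpha$ is polynomially small in the coalition size, the largest coalition that can be traced has size of order

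$$\varepsilon_*\sqrt{k/\log(1/\alpha)}.$$

The upper and lower bounds differ only in absolute constants, which also enter the sample size and success probability defining $\varepsilon_*$. One insertion method attains the bound for all tasks and coalition sizes. Its detector uses the original table and the task, and is not claimed to be efficient. We evaluate the bound for synthetic data generation from continuous, categorical and mixed tables, and for the resale of rows.

## 1 Introduction

The value of a table lies largely in what can be learned from it. A recipient who wants to misuse the data can fit a generator, train a classifier or publish summaries, without releasing a single row. Several recipients can also compare their copies first. The owner would like to know which uses can be traced, and what tracing costs the honest users.

Many tabular watermarks are available, including green-list methods (He et al., 2024), generative methods (Zhu et al., 2025; Fang et al., 2025) and multi-bit methods (Xia et al., 2026). Cui and Bi (2026) turn a privacy mechanism of Bi and Shen (2023) into a watermark called STAMP. It attaches a key to each observation, preserves an unknown distribution asymptotically, and supports user attribution. They leave adversarial attacks open. RaMark (Che et al., 2026) resists retraining by placing a signal in the distribution itself, and bounds the loss of this signal in terms of Wasserstein distance.

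Guarantees against arbitrary algorithms need some uncertainty on the attacker's side, since an attacker with suitable quality and perturbation oracles can erase any watermark (Zhang et al., 2024). The known guarantees use particular notions of utility. Collusion-secure codes rely on the marking assumption (Boneh and Shaw, 1998), under which the optimal length against $c$ colluders is of order $c^2\log(1/\alpha)$ (Tardos, 2008). Other results concern Euclidean distortion (Kilian et al., 1998; Ergun et al., 1999; Christ et al., 2024). In privacy research, individual rows are traced from accurate marginals or convex learners (Bun et al., 2014; Dwork et al., 2015; Attias et al., 2024). These results do not say which tasks in general allow a *recipient* to be traced.

This article answers that question for watermarks that withhold rows independently. The answer depends on the task only through how little a successful learner can depend on one observation. There are three main features.

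First, the task is arbitrary. No smoothness, convexity, metric or marking assumption is imposed, and the attackers have unlimited computation. Second, the insertion method is universal. It does not depend on the data distribution, the task or the coalition size, and every user receives an exact i.i.d. sample. Third, the bounds match up to constants. From an attack that escapes this watermark we construct a stable learner. From a stable learner we construct an attack on every watermark in the class.

Several ingredients are borrowed. Allocating records to identify a leaker was studied by Papadimitriou and Garcia-Molina (2011). The arcsine law, and attacks that weight a position by a polynomial in the number of its holders, come from Tardos (2008). The use of the angular parameter is related to the Fisher information analysis of Huang and Moulin (2012). Our stability measure is close to conditional mutual information (Steinke and Zakynthinou, 2020; Haghifam et al., 2022). A square-root gain in passing from rows to users appears in user-level privacy (Ghazi et al., 2023). To our knowledge, the two reductions and the resulting characterization are new.

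Section 2 gives the setup, and Section 3 describes insertion and detection. Section 4 states the main results, and Section 5 applies them. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Problem Setup and Background

### 2.1 Problem Setup

Rows take values in a standard Borel space $\mathcal X$, so columns may be of any type. Outputs lie in a countable set $\mathcal Y$, such as the set of all files. A *task* consists of a prior on distributions $F$ on $\mathcal X$ and a measurable relation "$y$ is useful for $F$". The prior describes the attackers' uncertainty. Unless stated otherwise, probabilities include the draw of $F$.

A *sample of mean size $m$* consists of $\mathrm{Poisson}(m)$ independent draws from $F$. The owner's table $X=(X_1,\dots,X_N)$ is a sample of mean size $n$.

A method that is not told $F$ and preserves every $F$ exactly can release only values present in the table. Indeed, a given table has positive probability when $F$ is uniform on its rows, and any new value lies outside that support. We therefore watermark by withholding rows.

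**Insertion.** There are $M$ users. User $u$ receives row $i$ if $I_{ui}=1$, and $\mathbf I_u=(I_{ui})_{i\le N}$ is that user's *fingerprint*. A scheme is *observation-level with rate $\delta\in(0,1/2]$* if

- the vectors $(I_{1i},\dots,I_{Mi})$ are i.i.d. across rows, with a fixed public law, independently of the data, and
- $\mathbb P(I_{ui}=0)\le\delta$ for every $u$.

Given its size, each copy is then exactly i.i.d. from $F$, and so is each union of copies. Throughout,

$$k=\delta n,\qquad \ell=\log(1/\alpha).$$

**Detection.** The detector sees an output $Y$, the table, all fingerprints and any secret key generated with them. It accuses a set of users. It is *$\alpha$-sound* if each user $u$ is accused with probability at most $\alpha$ whenever $Y$ is computed from $X$, the other users' fingerprints and independent randomness.

**Attacks.** A coalition sees the unordered collection of rows held by its members, and knows which members hold each row. This is the situation when records carry random identifiers. An *attack* is any randomized map from this view to $\mathcal Y$. The coalition *escapes* if its output is useful and none of its members is accused.

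### 2.2 Background: Leave-One-Out Stability

For finite measures, write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. A *learner* $B$ is a randomized map from finite unordered samples to $\mathcal Y$. We also write $B(S)$ for the law of its output. Let $S$ be a sample of mean size $m$, and let $x$ be one more draw from the same $F$. Define

$$\varepsilon^2(B,m)=\mathbb E\,H^2\big(B(S),B(S+x)\big).$$

The *instability of the task* is

$$\varepsilon_*(m,\beta)=\inf\{\varepsilon(B,m):\ \mathbb P(B(S)\text{ is useful})\ge\beta\},$$

with $\inf\emptyset=\infty$. This definition involves no users, keys or watermarks.

If $B$ is $\epsilon$-differentially private under addition of a row and $\epsilon\le1$, then $\varepsilon(B,m)\le e^{\epsilon/2}-1\le\epsilon$. Stability is weaker than privacy. For example, a learner that publishes a few random rows is stable.

## 3 Method

### 3.1 Insertion Method

Some rows go to every user. Each remaining row receives a secret release probability from the arcsine law.

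**Algorithm 1 (Insertion).** Independently for each row $i$:

1. With probability $1-2\delta$, set $p_i=1$. Otherwise draw $\varphi_i$ uniformly from $(0,\pi)$ and set $p_i=\sin^2(\varphi_i/2)$.
2. Independently for each user $u$, draw $I_{ui}\sim\mathrm{Bern}(p_i)$, and give the row to $u$ if $I_{ui}=1$.

The key is $\mathbf p=(p_i)$. Since the arcsine law has mean $1/2$, the scheme has rate $\delta$.

### 3.2 Detection Method

Let $P_{\mathbf p}=\bigotimes_i\mathrm{Bern}(p_i)$ be the law of a fingerprint given the key. A *rule* is a randomized map from $(X,\mathbf p,y)$ to a region $R\subseteq\{0,1\}^N$ with $P_{\mathbf p}(R)\le\alpha$.

**Algorithm 2 (Detection).** Draw $R$ from the rule, and accuse every user $u$ with $\mathbf I_u\in R$.

Every rule is $\alpha$-sound, even conditionally on the table. This is because an innocent user's fingerprint has law $P_{\mathbf p}$ given $(X,\mathbf p,Y)$.

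Against a known attack that treats its $c$ members symmetrically, a natural choice is

$$R=\Big\{v:\ \frac{\mathbb P(Y=y\mid X,\mathbf p,\mathbf I_1=v)}{\mathbb P(Y=y\mid X,\mathbf p)}>\frac1\alpha\Big\},\tag{1}$$

with $R=\emptyset$ if the denominator vanishes. Markov's inequality gives $P_{\mathbf p}(R)\le\alpha$.

Since the attack is unknown, we use the *minimax rule*, which minimizes the largest escape probability of $c$ users. The Appendix shows that it exists.

## 4 Theoretical Properties

The first result shows that instability of the task forces attribution.

**Theorem 1.** *Fix a task, $\delta\in(0,1/2]$, an integer $c\ge1$, $\alpha\in(0,1/e]$ and $\beta\in(0,1)$. Suppose that*

$$k\,\varepsilon_*^2(2n,\beta)>2400\,c^2\ell .$$

*Then, under Algorithms 1 and 2 with the minimax rule, every attack by at most $c$ users escapes with probability at most $\beta+c\alpha$.*

The second result shows that instability is also necessary. Its attack gives little weight to rows that few members hold.

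**Algorithm 3 (Attack by $c$ users, given a learner $B$).** Let $t_i$ be the number of members holding row $i$, and let $c_0=\lceil c/2\rceil$.

1. Set $w(t)=\kappa\min(1,t/c_0)^3$, with $\kappa$ chosen so that $\mathbb E\,w(t_i)=1/128$.
2. Keep each row independently with probability $w(t_i)$.
3. Run $B$ on the kept rows and publish its output.

Jensen's inequality gives $\mathbb E\min(1,t_i/c_0)^3\ge(1-\delta)^3\ge1/8$, so $\kappa\le1/16$. Since $w(0)=0$, only rows in the coalition's view are used. The kept rows form a sample of mean size $n/128$, so the attack is exactly as useful as $B$ at that size.

**Theorem 2.** *Consider any observation-level scheme with rate $\delta\le1/2$, any $\alpha$-sound detector, any $c$ users and any learner $B$. Under Algorithm 3,*

$$\mathbb P(\text{some member is accused})\le c\,\alpha^{1/10}+4000\,\frac{k\,\varepsilon^2(B,n/128)}{c^2\ell}.$$

Say that a scheme *traces $c$ users* if it has an $\alpha$-sound detector under which every attack by at most $c$ users escapes with probability at most $1/2$. Substituting into the two theorems gives the characterization.

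**Corollary 1.** *Fix a task, a rate $\delta\le 1/2$ and $c\le M$, and let $\alpha\le(8c)^{-10}$.*

*(i) If $c<\frac1{50}\,\varepsilon_*(2n,\tfrac14)\sqrt{k/\ell}$, then Algorithm 1 traces $c$ users.*

*(ii) If $c>200\,\varepsilon_*(n/128,\tfrac34)\sqrt{k/\ell}$, then no observation-level scheme with rate $\delta$ traces $c$ users.*

**Remark 1 (Differential Privacy).** Suppose an $\epsilon$-differentially private learner with $\epsilon\le1$ succeeds with probability $3/4$ at mean size $n/128$. In the setting of Corollary 1, more than $200\,\epsilon\sqrt{k/\ell}$ users then defeat every observation-level scheme. Part (i) is the converse for average-case privacy: a coalition can defeat Algorithm 1 only if the task has a comparably stable learner.

The result also gives an operational meaning to conditional mutual information. Let $X^+$ be a sample of mean size $2m$, and let $J$ select each of its rows with probability $1/2$. Let $\mathrm{CMI}_*(m,\beta)$ be the infimum of $I(J;B(X^+_J)\mid X^+)$ over learners that are useful with probability at least $\beta$. This is the Poisson version of the quantity of Steinke and Zakynthinou (2020).

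**Proposition 1.** *For every task,*

$$m\,\varepsilon_*^2(2m,\beta)\le \mathrm{CMI}_*(m,\beta)\le m\,\varepsilon_*^2(m,\beta).$$

With the same kind of constant-factor slack, the threshold in Corollary 1 therefore reads $c^2\log(1/\alpha)\asymp\delta\cdot\mathrm{CMI}_*$.

## 5 Applications

The conclusions about tracing in this section are under the conditions of Corollary 1.

### 5.1 Synthetic Data from Mixed Tables

Let $\mathcal X=\{1,\dots,K\}\times[0,1]^d$, with $K$ combinations of categories and $d$ continuous columns. Assume $d\ge1$ or $K\ge2$. Let $\mathcal F$ contain the densities, relative to the uniform distribution, whose Hölder norm of order $s>0$ is at most $2$ in each category. For $d=0$, this means densities bounded by $2$.

Outputs describe generators. They range over a countable set of distributions that approximates every density in total variation. An output is useful if it is within total variation distance $r$ of $F$. Put $D=Kr^{-d/s}$.

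**Proposition 2.** *There are $a,C,r_0>0$, depending only on $(s,d,\beta)$, such that the following hold for $r\le r_0$.*

*(i) Some prior on $\mathcal F$ has $\varepsilon_*(m,\beta)\ge aD/(mr)$ for all $m$.*

*(ii) Every prior on $\mathcal F$ has $\varepsilon_*(m,\beta)\le CD/(mr)$ for $m\ge CD/r^2$.*

Suppose $n$ exceeds a large multiple of $D/r^2$, the usual sample size for accuracy $r$. Under the prior least favorable to the attackers, the largest traceable coalition then has size of order

$$\frac{K\,r^{-1-d/s}}{n}\sqrt{\frac{k}{\log(1/\alpha)}}.$$

This holds whatever method the coalition uses to fit its generator.

### 5.2 Subsetting and Insertion of Fake Rows

Let $F$ be uniform on a uniformly random $K$-element subset of $\{1,\dots,U\}$, whose elements are the genuine records. An output is a set of at most $L$ records. It is useful if it contains at least $z$ genuine ones, where $1\le z\le L$.

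**Proposition 3.** *There is $C=C(\beta)$ such that, if $z\le m/C$ and both $K$ and $U/K$ are large enough in terms of $(L,m,\beta)$, then*

$$\frac{\beta z}{2m}\le\varepsilon_*^2(m,\beta)\le \frac{2Cz}{m}.$$

In this regime, the number of leaked genuine rows needed for attribution is of order $c^2\log(1/\alpha)/\delta$. Adding fake rows does not change the order.

## 6 Discussion

For observation-level row withholding, tracing a coalition and ruling out a stable learner are the same problem up to constants. Each lower bound on instability or conditional mutual information gives an attribution guarantee, and each stable learner gives an attack. The owner can distribute the copies before knowing how they will be misused.

There are three main limitations. First, the minimax rule comes from an existence argument and depends on the prior. It gives no guarantee against attackers who know more about $F$ than the prior allows. Second, Theorem 2 assumes independent allocation across rows, records that colluders can match, and soundness against a party who knows the whole table. It does not cover dependent codes or methods such as STAMP that alter values. Third, sample sizes are Poisson and the constants are not optimized. Efficient detectors and a converse for dependent codes are natural next questions.

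## Appendix: Proofs

### A.1 Preliminaries

The distance $H$ satisfies the triangle inequality and decreases under Markov kernels. Its square is jointly convex, and $H^2\le\mathrm{KL}$ for probability measures. Write $\mathrm{kl}(q\|p)$ for the Bernoulli divergence.

For a sample $S$ of mean size $m$ and a further draw $x$, the Mecke formula (Last and Penrose, 2017) states that

$$\mathbb E\sum_{x'\in S}g(S-x',x')=m\,\mathbb E\,g(S,x)\qquad\text{for } g\ge0.$$

For $f_0,f_1\ge0$, put $f_s=(1-s)f_0+sf_1$ and

$$\mathrm{Ent}_p(f_0,f_1)=(1-p)f_0\log f_0+pf_1\log f_1-f_p\log f_p=f_p\,\mathrm{kl}(pf_1/f_p\,\|\,p).$$

The inequality $\mathrm{KL}\ge H^2$ and Taylor's formula give, respectively,

$$\mathrm{Ent}_p(f_0,f_1)\ge p(1-p)\big(\sqrt{f_1}-\sqrt{f_0}\big)^2,\tag{2}$$

$$\mathrm{Ent}_p(f_0,f_1)=(f_1-f_0)^2\int_0^1\frac{\min(s,p)-sp}{(1-s)f_0+sf_1}\,ds.\tag{3}$$

We write $\mu_{\xi\mid\mathcal G}$ for the conditional law of $\xi$ given $\mathcal G$ under $\mu$.

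**Lemma 1.** *Let $\xi=(\xi_1,\dots,\xi_N)$, and let $\mathcal G_i\subseteq\mathcal G\vee\sigma(\xi_1,\dots,\xi_{i-1})$ be $\sigma$-fields. Suppose $N$ and the distribution $\nu_i$ are measurable with respect to both $\mathcal G$ and $\mathcal G_i$. For any probability measure $\mu$,*

$$\mathbb E_\mu\sum_i\mathrm{KL}(\mu_{\xi_i\mid\mathcal G_i}\|\nu_i)\le\mathbb E_\mu\mathrm{KL}\Big(\mu_{\xi\mid\mathcal G}\Big\|\bigotimes_i\nu_i\Big).$$

*If $\mu=\mathbb P(\cdot\mid E)$ and $\bigotimes_i\nu_i=\mathbb P_{\xi\mid\mathcal G}$, the right side is at most $\log(1/\mathbb P(E))$.*

*Proof.* Expand the right side by the chain rule. By convexity, coarsening the conditioning in the $i$th term to $\mathcal G_i$ cannot increase it. The last claim follows from the chain rule and $\mathrm{KL}(\mu\|\mathbb P)=\log(1/\mathbb P(E))$. ∎

### A.2 Proof of Theorem 1

We start with one row. The next lemma shows that evidence about whether the coalition saw a row forces evidence about an individual member.

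**Lemma 2.** *Let $P$ be the law of $(p,\Pi)$ for one row under Algorithm 1, where $\Pi=(I_1,\dots,I_c)$. For $\mu\ll P$, put*

$$a=\mathbb E_\mu\mathrm{KL}(\mu_{p\mid\Pi}\|P_{p\mid\Pi}),\qquad b_u=\mathbb E_\mu\mathrm{KL}(\mu_{I_u\mid p}\|\mathrm{Bern}(p)),$$

*and $g(v)=\mu(\Pi=v)/P(\Pi=v)$. Then*

$$\big(\sqrt{g(\mathbf 0)}-1\big)^2\le\frac{1150\,c}{\delta}\sum_{u=1}^c(a+b_u).$$

*Proof.* Let $\tilde\mu=g(\Pi)P$, so that $\mathrm{KL}(\mu\|\tilde\mu)=a$. Define

$$G(p)=\mathbb E_P[g(\Pi)\mid p],\qquad q_u(p)=\tilde\mu(I_u=1\mid p),\qquad h_u=H(\mathrm{Bern}(q_u),\mathrm{Bern}(p)).$$

Compare $\tilde\mu_{p,I_u}$ with $\tilde\mu_p\otimes\mathrm{Bern}(p)$ by passing through the two corresponding laws under $\mu$. The triangle inequality gives

$$\mathbb E_P[Gh_u^2]\le(2\sqrt a+\sqrt{b_u})^2\le5(a+b_u).$$

Set $p=\sin^2(\varphi/2)$ and $T(\varphi)=G(p)$. Let $\langle\cdot\rangle$ denote the average over $\varphi\in(0,\pi)$. The arcsine component has mass $2\delta$, so

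$$W:=c\sum_u\langle Th_u^2\rangle\le\frac{5c}{2\delta}\sum_u(a+b_u).\tag{4}$$

Differentiating the polynomial $G$ gives

$$T'=\frac{T\sum_u(q_u-p)}{\sqrt{p(1-p)}}.$$

Also,

$$|q_u-p|\le2\sqrt{\min(p,1-p)}\,h_u+h_u^2\le3\sqrt{p(1-p)}\,h_u+h_u^2.$$

The function $T'$ is a sine polynomial of degree at most $c$. Each coefficient is at most $2\langle|T'|\rangle$ in absolute value, so $\|T'\|_\infty\le2c\langle|T'|\rangle$. The two end intervals of length $\pi/(8c)$ therefore contribute at most half of $\langle|T'|\rangle$. Between them, $\sqrt{p(1-p)}=\frac12\sin\varphi\ge1/(8c)$. By Cauchy–Schwarz,

$$T_{\max}-T_{\min}\le\pi\langle|T'|\rangle\le2\pi\Big\langle T\sum_u(3h_u+8ch_u^2)\Big\rangle\le6\pi\sqrt{T_{\max}W}+16\pi W.$$

Let $\Delta=\sqrt{T_{\max}}-\sqrt{T_{\min}}$. We have $\Delta\sqrt{T_{\max}}\le T_{\max}-T_{\min}$ and $\Delta\le\sqrt{T_{\max}}$. Hence $\Delta^2\le6\pi\Delta\sqrt W+16\pi W$, which gives $\Delta^2\le460W$.

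Both $g(\mathbf 0)=T(0)$ and $1=\mathbb E_PG$ lie in $[T_{\min},T_{\max}]$. The claim now follows from (4). ∎

**Step 1: Reduction to a known attack.** A rule is a family of probabilities $\tau_R(X,\mathbf p,y)$ that sum to one and vanish when $P_{\mathbf p}(R)>\alpha$. For each $(N,y)$, give these finitely many functions the weak\* topology of $L^\infty$. In the product topology the rules form a compact convex set. On exceptional null sets we take $R=\emptyset$.

The escape probability of users $1,\dots,c$ is affine in the rule and in the attack. It is continuous in the rule, being a uniformly convergent sum over $(N,y)$ of continuous terms. Fan's (1953) theorem gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set and concave in its other argument. In particular, the minimax rule exists.

Suppose the value exceeds $\beta$. Then some attack escapes *every* rule with probability greater than $\beta$. Randomly permuting the members does not change its escape probabilities, so we may assume it is symmetric.

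Apply rule (1) to this attack, and let $E$ be the event that no member is accused. Then

$$\mathbb P(E,\ Y\text{ is useful})>\beta.\tag{5}$$

Both $Y$ and $E$ can be simulated from $X$ without knowing $F$. We will use them to build a stable learner. Put $\eta=\mathbb P(E)$, $\lambda=\log(1/\eta)$ and $\mu=\mathbb P(\cdot\mid E)$.

**Step 2: Hiding a row from the coalition has little effect.** Let $\Pi_i=(I_{1i},\dots,I_{ci})$. Apply Lemma 2 to the $\mu$-law of $(p_i,\Pi_i)$ given $(X,Y)$, and call the resulting quantities $a_i$, $b_{ui}$ and $g_i$.

Under $\mathbb P$, given $X$, $Y$ and all the $\Pi_i$, the $p_i$ are independent with laws $P_{p\mid\Pi_i}$. Lemma 1 gives $\mathbb E_\mu\sum_ia_i\le\lambda$.

The ratio in (1) is the density of $\mathbb P_{\mathbf I_u\mid X,\mathbf p,Y}$ with respect to $P_{\mathbf p}$, and it is at most $1/\alpha$ on $E$. Hence

$$\mathbb E_\mu\mathrm{KL}(\mu_{\mathbf I_u\mid X,\mathbf p,Y}\|P_{\mathbf p})\le\lambda+\ell.$$

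Lemma 1 then gives $\mathbb E_\mu\sum_ib_{ui}\le\lambda+\ell$. Since $\eta\lambda\le1/e$ and $\ell\ge1$,

$$\eta\,\mathbb E_\mu\sum_i\big(\sqrt{g_i(\mathbf 0)}-1\big)^2\le\frac{1150c^2}{\delta}\,\eta(\ell+2\lambda)\le\frac{2300c^2\ell}{\delta}.\tag{6}$$

Define the sub-probability measure $Q(X)=\mathbb P(Y\in\cdot\,,E\mid X)$. Let $Q^0(X,x)$ be the same measure for the table $X+x$, conditional on no member receiving $x$. By Bayes' formula, $g_i(\mathbf 0)$ is the ratio of $Q^0(X-X_i,X_i)$ to $Q(X)$ at $Y$. By (6) and the Mecke formula,

$$\mathbb E\,H^2\big(Q(X+x),Q^0(X,x)\big)\le2300c^2\ell/k.\tag{7}$$

**Step 3: Deleting a hidden row has little effect.** A hidden row does not affect $Y$, but it can affect $E$. We control this by subsampling. Let $X^+$ have mean size $2n$, and obtain $X$ by keeping each row with probability $1/2$. Averaging over this selection, define

$$\bar Q=\mathbb E[Q(X)\mid X^+],\quad \bar Q^0=\mathbb E[Q^0(X,x)\mid X^+,x],\quad \bar Q^1=\mathbb E[Q(X+x)\mid X^+,x].$$

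Each row of $X^+$ has one of three statuses: absent from $X$, present but hidden from all members, or seen. The first two have probabilities $1/2$ and $\omega/2$, where

$$\omega=P(\Pi=\mathbf 0)=2\delta\binom{2c}{c}4^{-c}\ge\frac{\delta}{\sqrt c}.$$

Let $\mathcal G$ be generated by $X^+$, the set of seen rows and $Y$. Under $\mathbb P$, given $\mathcal G$, each row that is not seen is hidden with probability $\theta=\omega/(1+\omega)$, independently of the others.

Apply Lemma 1 to the statuses, with $\mathcal G_i$ generated by $X^+$, $Y$ and whether row $i$ is seen. Multiplying by $\eta$ and using the Bayes and Mecke formulas gives

$$2n\cdot\frac{1+\omega}{2}\,\mathbb E\sum_y\mathrm{Ent}_\theta\big(\bar Q(y),\bar Q^0(y)\big)\le\eta\lambda\le\frac1e.$$

Since $\frac{1+\omega}2\theta(1-\theta)\ge\omega/4$, inequality (2) yields

$$\mathbb E\,H^2(\bar Q,\bar Q^0)\le\frac1{n\omega}\le\frac{\sqrt c}{k}.\tag{8}$$

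**Step 4: The learner.** On input $X^+$, let $B$ select $X$ and simulate Algorithm 1, the attack and rule (1). It returns $Y$ on $E$ and a symbol $\bot$ otherwise. By (5), it is useful with probability greater than $\beta$.

Let $\bar Q_\bot$ and $\bar Q^1_\bot$ be the missing masses of $\bar Q$ and $\bar Q^1$. If $\mathbb P(E^c)=0$, they vanish almost surely. Otherwise, apply Lemma 1 to the selection bits, with the event $E^c$ and $\mathcal G_i=\mathcal G=\sigma(X^+)$. As in Step 3,

$$2n\cdot\frac14\,\mathbb E\Big(\sqrt{\bar Q_\bot}-\sqrt{\bar Q^1_\bot}\Big)^2\le\frac1e.\tag{9}$$

The law $B(X^+)$ is $\bar Q$ completed by $\bot$. The law $B(X^++x)$ is the equal mixture of this law and the completion of $\bar Q^1$. Convexity, the triangle inequality and (7)–(9) give

$$\varepsilon^2(B,2n)\le\frac12\Big(\frac{4600c^2\ell}{k}+\frac{2\sqrt c}{k}+\frac1n\Big)\le\frac{2400c^2\ell}{k}.$$

Replacing $\bot$ by a fixed element of $\mathcal Y$ preserves this bound and the usefulness guarantee. This contradicts the hypothesis, so the minimax value is at most $\beta$.

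Finally, pad a smaller coalition to size $c$ with fictitious users whose copies it ignores. Each of them is accused with probability at most $\alpha$. This gives the bound $\beta+c\alpha$. ∎

### A.3 Proof of Theorem 2

We again start with one row. Here $I$ indicates whether a given member holds it, and $J$ whether the attack keeps it.

**Lemma 3.** *Under $P$, let $I\sim\mathrm{Bern}(p)$ with $0<p<1$, and let $J\mid I\sim\mathrm{Bern}(w_I)$ with $w_0\le w_1\le1/2$. For $\mu\ll P$, put $q=\mu(I=1)$ and $a=\mathbb E_\mu\mathrm{KL}(\mu_{I\mid J}\|P_{I\mid J})$.*

*(i) Suppose $w_0>0$, and that $\chi=\frac{w_1-w_0}{w_0(1-w_1)}$ satisfies $\chi(w_1-w_0)\le1/2$. Then*

$$\mathrm{kl}(q\|p)\le2a+\chi^2\big(\mathbb E_\mu[J-w_I]\big)^2.$$

*(ii) Suppose $w_0=0$, and let $r=\mu(J=1\mid I=1)$, with $r=0$ if $q=0$. Then*

$$\mathrm{kl}(q\|p)\le8a+8q(r-w_1)^2\log(1/p).$$

*Proof.* (i) Put $\bar w=P(J=1)$, $b=\mathbb E_\mu[J-w_I]$ and $\chi'=\frac{w_1-w_0}{\bar w(1-\bar w)}\le\chi$. Let $\tilde q=\mathbb E_\mu P(I=1\mid J)$. By convexity, $\mathrm{kl}(q\|\tilde q)\le a$. Bayes' formula gives $P(I=1\mid J)-p=p(1-p)\chi'(J-\bar w)$, so

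$$\tilde q-p=p(1-p)\chi'\{(w_1-w_0)(q-p)+b\}.$$

Using $\log x\le x-1$,

$$\mathrm{kl}(q\|p)-\mathrm{kl}(q\|\tilde q)\le\frac{(q-p)(\tilde q-p)}{p(1-p)}\le(q-p)^2+\frac12\chi^2b^2.$$

Pinsker's inequality gives $(q-p)^2\le\frac12\mathrm{kl}(q\|p)$, and the claim follows.

(ii) Put $f_0=\frac{1-q}{1-p}$, $f_1=q/p$ and $\theta=\frac{1-r}{1-w_1}\le2$. In (3), bound the numerator by

$$(f_1-f_0)^2\le2(\theta f_1-f_0)^2+2(1-\theta)^2f_1^2.$$

The denominator is at least $\frac12\{(1-s)f_0+s\theta f_1\}$, and also at least $sf_1$. Therefore

$$\mathrm{kl}(q\|p)=\mathrm{Ent}_p(f_0,f_1)\le4\,\mathrm{Ent}_p(f_0,\theta f_1)+2(1-\theta)^2\mathrm{Ent}_p(0,f_1).$$

Here $\mathrm{Ent}_p(0,f_1)=q\log(1/p)$ and $|1-\theta|\le2|r-w_1|$.

For the first term, let $\phi(f,z)=f\log(f/z)-f+z\ge0$. The contribution of $J=0$ to $a$ equals

$$\inf_{z>0}\big\{(1-p)\phi(f_0,z)+p(1-w_1)\phi(\theta f_1,z)\big\}.$$

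This is at least $(1-w_1)\mathrm{Ent}_p(f_0,\theta f_1)$. Hence $\mathrm{Ent}_p(f_0,\theta f_1)\le2a$. ∎

**Step 1: One statistic for the whole coalition.** Let $\Pi_i$ now contain the bits of all $M$ users for row $i$, and let $\Pi=(\Pi_i)_i$. Let $J_i$ indicate that Algorithm 3 keeps row $i$. Define

$$r_i=\mathbb P(J_i=1\mid X,\Pi,Y),\qquad p_{ui}=\mathbb P\big(I_{ui}=1\mid (I_{vi})_{v\ne u}\big).$$

With $u$ ranging over the coalition, put

$$\gamma_i=\frac{256}{t_i^2}\mathbf 1\{c\ge3,\ 1\le t_i\le c_0\}+8\sum_u\mathbf 1\{t_i=1,\ I_{ui}=1\}\log\frac1{p_{ui}},$$

$$Z=\sum_i\gamma_i\big(r_i-w(t_i)\big)^2.$$

A term whose indicator vanishes is read as zero. Note that $\gamma_i$ is a function of $\Pi_i$.

For $c\ge3$, Markov's inequality gives $\mathbb P(t_i\le c_0)\le c\delta/\lfloor c/2\rfloor\le3\delta$. Also,

$$\mathbb E[I_{ui}\log(1/p_{ui})]=\mathbb E[p_{ui}\log(1/p_{ui})]\le\mathbb E[1-p_{ui}]\le\delta.$$

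Using $\kappa\le1/16$ and $c_0\ge c/2$, we obtain

$$\mathbb E[\gamma_iw(t_i)]\le\frac{256\kappa}{c_0^2}\cdot3\delta+\frac{8\kappa}{c_0^3}\cdot c\delta\le\frac{196\,\delta}{c^2}.$$

Let $f_0$ and $f_1$ be the laws of $Y$ given $(X,\Pi)$ when $J_i$ is set to $0$ and $1$. They do not depend on $\Pi_i$. For $w=w(t_i)>0$, Bayes' formula gives

$$\mathbb E[(r_i-w)^2\mid X,\Pi]=w^2(1-w)^2\sum_y\frac{(f_1(y)-f_0(y))^2}{(1-w)f_0(y)+wf_1(y)}\le2wH^2(f_0,f_1).$$

For $w=0$, the left side is zero. Independence across rows, convexity of $H^2$ and the Mecke formula now give

$$\mathbb EZ\le392\,k\,\varepsilon^2(B,n/128)/c^2.\tag{10}$$

**Step 2: Accusation requires information.** Fix a member $u$, and let $A$ indicate that $u$ is accused. Let $E=\{A=1,\ Z\le\ell/10\}$. We show that $\mathbb P(E)\le\alpha^{1/10}$.

Assume $\mathbb P(E)>0$, and put $\mu=\mathbb P(\cdot\mid E)$ and $\lambda=\log(1/\mathbb P(E))$. Let $V$ consist of $X$ and all fingerprints except $\mathbf I_u$. Define

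$$\mathcal D=\mathbb E_\mu\mathrm{KL}(\mu_{\mathbf I_u\mid V,Y}\|\mathbb P_{\mathbf I_u\mid V}).$$

Consider the experiment $\mathbb Q$ in which a party who sees $V$ draws $Y$ from $\mu_{Y\mid V}$, and the detector is then run. Soundness gives $\mathbb Q(A=1)\le\alpha$, whereas $\mu(A=1)=1$. Thus $\mathrm{KL}(\mu\|\mathbb Q)\ge\ell$ on the variables $(V,Y,\mathbf I_u,A)$.

Expand this divergence by the chain rule in that order. The second term is zero, and the third is $\mathcal D$. The first and fourth also occur in the expansion of $\mathrm{KL}(\mu\|\mathbb P)$, so their sum is at most $\lambda$. Hence

$$\mathcal D\ge\ell-\lambda.\tag{11}$$

**Step 3: The information is small on $E$.** Let $\mathcal H_i$ be generated by $V$, $Y$ and $I_{u1},\dots,I_{u,i-1}$. With $q_i=\mu(I_{ui}=1\mid\mathcal H_i)$, the chain rule gives

$$\mathcal D=\mathbb E_\mu\sum_i\mathrm{kl}(q_i\|p_{ui}).$$

Terms with $p_{ui}\in\{0,1\}$ vanish. For the others, apply Lemma 3 to the $\mu$-law of $(I_{ui},J_i)$ given $\mathcal H_i$. The reference law is their $\mathbb P$-law given $V$. Call the resulting divergence $a_i$.

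Under $\mathbb P$, given $(V,J,Y)$, the bits $I_{ui}$ are independent with laws $\mathbb P_{I_{ui}\mid V,J_i}$. Lemma 1 with $\mathcal G_i=\mathcal H_i\vee\sigma(J_i)$ therefore gives $\mathbb E_\mu\sum_ia_i\le\lambda$.

The event $E$ is conditionally independent of $J$ given $(X,\Pi,Y)$. Hence $\mu(J_i=1\mid X,\Pi,Y)=r_i$.

Let $t'=t_i-I_{ui}$, which is determined by $V$. In Lemma 3, $w_0=w(t')$ and $w_1=w(t'+1)$. There are three cases.

- If $t'\ge c_0$, part (i) applies with $\chi=0$.
- If $1\le t'<c_0$, then $c\ge3$ and $1\le t_i\le c_0$. We have $(w_1-w_0)/w_0\le7/t'$ and $w_1\le1/16$. Thus $\chi\le8/t'\le16/t_i$ and $\chi(w_1-w_0)\le1/2$, so part (i) applies.
- If $t'=0$, part (ii) applies.

In each case, Jensen's inequality gives

$$\mathrm{kl}(q_i\|p_{ui})\le8a_i+\mathbb E_\mu\big[\gamma_i(r_i-w(t_i))^2\mid\mathcal H_i\big].$$

Summing, $\mathcal D\le8\lambda+\mathbb E_\mu Z\le8\lambda+\ell/10$. With (11), this yields $\lambda\ge\ell/10$, as claimed.

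A union bound over the members now gives

$$\mathbb P(\text{some member is accused})\le c\alpha^{1/10}+\mathbb P(Z>\ell/10).$$

Markov's inequality and (10) complete the proof. ∎

### A.4 Proof of Proposition 1

The logarithmic Sobolev inequality on the uniform cube (Gross, 1975) states that, for $f\ge0$,

$$\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\frac12\sum_i\mathbb E\Big(\sqrt{f(J\cup i)}-\sqrt{f(J\setminus i)}\Big)^2.$$

Apply it to $f(J)=B(X^+_J)(y)$, sum over $y$, and use the Mecke formula. This gives $I(J;Y\mid X^+)\le m\,\varepsilon^2(B,m)$.

Conversely, let $B'$ run $B$ on a random half of its input. Let $f_{0,i}$ and $f_{1,i}$ be the laws of $Y$ given $X^+$ and $J_i=0,1$. Independence of the $J_i$, inequality (2), convexity and the Mecke formula give

$$I(J;Y\mid X^+)\ge\frac14\,\mathbb E\sum_iH^2(f_{0,i},f_{1,i})\ge m\,\varepsilon^2(B',2m).$$

The two learners have the same success probability. ∎

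### A.5 Proof of Proposition 2

(i) The argument is a bounded version of the fingerprinting inequality of Dwork et al. (2015). Choose functions $\psi_1,\dots,\psi_{D'}$ with disjoint supports such that

$$|\psi_j|\le1,\qquad \int\psi_j=0,\qquad \int\psi_j^2=v\ge a_0/D',$$

where $a_0>0$ depends only on $d$. For $d\ge1$, use a fixed smooth bump in each grid cube of each category. For $d=0$, use differences of indicators of paired categories.

Put $\rho=4r/a_0$ and $\tau=4\rho/\beta$. Let $f_\theta=1+\sum_j\theta_j\psi_j$, with the $\theta_j$ independent and uniform on $[-\tau,\tau]$. For small $r$, a mesh of order $\tau^{1/s}$ ensures that $f_\theta\in\mathcal F$, $f_\theta\ge1/2$ and $D'\asymp D$.

For an output $y$, set $\hat\theta_j=v^{-1}\int\psi_j\,dy$. If $y$ is useful, then $\sum_j|\hat\theta_j-\theta_j|\le2r/v\le\rho D'/2$. At least half of the coordinates then have error below $\rho$.

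Let $\chi_j(y,\theta)$ be $\hat\theta_j-\theta_j$ clipped to $[-\rho,\rho]$. Differentiating the Poisson likelihood and applying the Mecke formula gives, for almost every $\theta$,

$$\partial_{\theta_j}\mathbb E_\theta\chi_j=m\int\psi_j(x)\,\mathbb E_\theta\big[\chi_j(B(S+x),\theta)-\chi_j(B(S),\theta)\big]dx-\mathbb P_\theta(|\hat\theta_j-\theta_j|<\rho).$$

The prior average of the left side is at least $-\rho/\tau$. Sum over $j$, and use $\sum_j|\psi_j|\le2f_\theta$ and $\|P-Q\|_1\le2H(P,Q)$. For a learner that is useful with probability at least $\beta$,

$$\frac{\beta D'}2\le\frac{\rho D'}{\tau}+4m\rho\,\varepsilon(B,m).$$

Hence $\varepsilon(B,m)\ge\beta D'/(16m\rho)$.

(ii) Let $\Phi$ be the vector of orthonormal piecewise polynomials of degree less than $s$, on a grid whose mesh is a small multiple of $r^{1/s}$. Its dimension is $O(D)$, and $\sup_x\|\Phi(x)\|^2=O(D)$. By Taylor's theorem, the projection error on $\mathcal F$ is a small multiple of $r$.

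Estimate the coefficients by $m^{-1}\sum_{x\in S}\Phi(x)$. Add independent Gaussian noise of variance $\sigma^2=a_1r^2/D$ to each. The mean squared coefficient error is $O(D/m+a_1r^2)$. Return an element of $\mathcal Y$ that is nearly closest to the resulting function in total variation. For small $a_1$ and large $C$, Markov's inequality shows that it is useful with probability at least $\beta$.

One extra row shifts the Gaussian mean by $O(\sqrt D/m)$. Thus

$$H^2\le\mathrm{KL}=O\big(D/(m^2\sigma^2)\big)=O\big(D^2/(m^2r^2)\big).\qquad∎$$

### A.6 Proof of Proposition 3

Given $S$, a record outside $S$ is genuine with probability at most $K/U$. A learner that is useful with probability at least $\beta$ therefore outputs at least $z$ records of $S$ with probability at least $\beta-LK/U$. By the Mecke formula,

$$P_1:=\mathbb P\big(x\in B(S+x)\big)\ge(\beta-LK/U)\,z/m.$$

On the other hand, $P_0:=\mathbb P(x\in B(S))\le L/K$. Convexity and data processing give $\varepsilon^2(B,m)\ge(\sqrt{P_1}-\sqrt{P_0})^2$. This is at least $\beta z/(2m)$ when $K$ and $U/K$ are large.

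For the upper bound, keep each row with probability $Cz/m$, and output $z$ distinct kept records if there are that many. This succeeds with probability at least $\beta$ when $C$ and $K$ are large. An extra row is kept with probability $Cz/m$, so $H^2\le2Cz/m$. ∎
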